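\documentclass[a4paper,10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb,mathrsfs}
\usepackage{fullpage}

\title{\bf A supermartingale proof of Marchand's formula\\ for diffusions conditioned on partial observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\e}{\mathbb{E}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\dr}{\mathcal{D}}

\begin{document}
\maketitle

\begin{abstract}
Marchand showed that a diffusion conditioned on finitely many linear observations is equivalent in law to an explicit bridge, and computed the density. We give a short proof of this theorem, under the same assumptions and for every value of the observations. One supermartingale inequality bounds the weights of the bridge in $L^p$ for some $p>1$, and the formula follows by integrating over the observed value. Nothing is used about the transition density, not even its existence.
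\end{abstract}

\section{Introduction}

Let $w$ be a Brownian motion in $\re^n$ and let $x$ solve, on $[0,T]$,
\begin{equation}\label{init}
\ud x_t=b_t(x_t)\ud t+\sigma_t(x_t)\ud w_t,\quad x_0=u.
\end{equation}
Conditioning on $x_T=v$ adds a drift which involves the transition density \cite{LZ}, and which can seldom be computed. Delyon and Hu \cite{DH} showed that one may use the drift of the Brownian bridge instead, provided that each path is given an explicit weight.

Marchand \cite{M} extended this to partial observations. Fix times $0=T_0<T_1<\dots<T_N=T$ and, for each $k$, an $m_k\times n$ matrix $L_k$ with orthonormal rows. The observation is the vector
\begin{equation*}
V=(L_kx_{T_k})_{1\leq k\leq N}.
\end{equation*}
Choose $0<\varepsilon_k\leq T_k-T_{k-1}$, and call $[T_k-\varepsilon_k,T_k]$ the $k$-th window. With the matrices $\beta^k$ defined in (\ref{coef}) below and a Brownian motion $\tilde w$, the bridge associated with a value $v=(v_k)_k$ is the solution of
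\begin{equation}\label{bridge}
\ud y_t=b_t(y_t)\ud t+\sigma_t(y_t)\ud\tilde w_t-\sum_{k=1}^N\sigma_t(y_t)\beta^k_t(y_t)\frac{L_ky_t-v_k}{T_k-t}\mathbf 1_{(T_k-\varepsilon_k,T_k)}(t)\ud t,\quad y_0=u.
\end{equation}
The main result of \cite{M}, which is Theorem~\ref{main} below, gives the density in the equivalence
\begin{equation*}
\boxed{\ \mathscr L(x\,|\,V=v)\sim\mathscr L(y)\ }
\end{equation*}

Before an observation time, Girsanov's theorem provides a weight $R_t$. The difficulty is to show that no mass is lost when $t$ reaches the observation time. In \cite{DH} and \cite{M} this takes Aronson's two-sided bounds \cite{Ar}, a truncation by stopping times, a nonlinear differential inequality, Novikov's criterion and Scheff\'e's lemma. To handle several observations, \cite{M} also introduces approximate bridges and proves a stability estimate for them. The later proofs for other guiding drifts \cite{SMZ,BMS,CMS} still combine a bound on the transition density with a truncation. When the noise is additive one can instead compare with a Gaussian process, see \cite[Section 3]{DH} and \cite{vdM}, but this does not cover (\ref{init}).

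We replace the whole limiting argument by one inequality. The weight $R_t$ is a Girsanov density times a Gaussian function. Let $S_t$ be the same density times a wider Gaussian function with scalar covariance. Then, for $p>1$ close to $1$,
\begin{equation*}
R_t^p+\sqrt{T-t}\;S_t^p
\end{equation*}
is a supermartingale up to a bounded deterministic factor. The resulting $L^p$ bound does not depend on the starting point, so the observations can be treated one at a time. The proof uses only It\^o's formula, Girsanov's theorem for bounded integrands, the Burkholder--Davis--Gundy inequality, the basic theory of Lipschitz equations (see \cite{KS} for all of these) and elementary facts on weak convergence.

The computations of Section~\ref{sec2} are those of \cite{DH,M}, and are redone here in full. Absorbing a polynomial in a wider Gaussian is the basic estimate of the parametrix method \cite{F}, and a form of it appears in \cite[Proposition 10]{DH}. Adding a small term to make a supersolution is the classical barrier technique for parabolic equations. Lyapunov functions are used in \cite{CMS} to control the distance from a guided process to its target. Writing a density as the mean weight of a bridge goes back to Elworthy and Truman; see \cite{Th} and \cite{PR}. We have not found the $L^p$ bound in the literature. Some restriction on $p$ is needed, since the Delyon--Hu weights can have infinite variance \cite[Proposition 5.6]{RA}.

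Section~\ref{sec2} describes the bridge and its weight on one window. Section~\ref{sec3} proves the theorem and then deduces its extension to unbounded drifts. The appendix recalls a fact about kernels.

\paragraph{Notations}
Arguments of coefficients are omitted when they are clear, and $^*$ denotes transposition. As in \cite{M}, we set $a=\sigma\sigma^*$ and assume that $b$, $\sigma$ and $a^{-1}$ are of class $C^{1,2}_b$ (bounded, with bounded derivatives). Fix $\rho\geq 1$ such that $\rho^{-1}I\leq a\leq\rho I$, and put
\begin{equation}\label{coef}
A^k=(L_kaL_k^*)^{-1},\qquad \beta^k=\sigma^*L_k^*A^k,\qquad \eta^k=\sqrt{\det A^k}.
\end{equation}
Since $L_kL_k^*=I$, we have
\begin{equation}\label{alg}
\rho^{-1}I\leq A^k\leq\rho I,\qquad (\beta^k)^*\beta^k=A^k,\qquad L_k\sigma\beta^k=I,
\end{equation}
and $A^k$, $\beta^k$, $\log\eta^k$ are of class $C^{1,2}_b$. Path spaces carry the uniform norm, and $y_{\cdot\wedge t}$ is the path $y$ stopped at time $t$. For an It\^o process $X$, we write $\dr X_t$ for the coefficient of $\ud t$ in $\ud X_t$. The letter $K$ stands for deterministic constants which may change from line to line, but never depend on $t$, $u$ or $v$.

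\section{Bridges and their weights}\label{sec2}

In this section there is a single window, equal to $[0,T]$. Thus $N=1$ and $\varepsilon_1=T$, and the index $k$ is dropped. We write
\begin{equation*}
\tau=T-t,\qquad z_t=Ly_t-v,\qquad \xi_t=\frac{z_t}{\sqrt\tau},\qquad \theta_t=\frac{\beta_t\xi_t}{\sqrt\tau},\qquad \kappa=1+\|Lu-v\|.
\end{equation*}

\subsubsection*{Bridges}

Equation (\ref{bridge}) reads $\ud y_t=b_t\ud t+\sigma_t(\ud\tilde w_t-\theta_t\ud t)$. By (\ref{alg}),
\begin{equation}\label{dz}
\ud z_t=L(b_t\ud t+\sigma_t\ud\tilde w_t)-\frac{z_t}{\tau}\ud t,\qquad \ud\langle z\rangle_t=A_t^{-1}\ud t,\qquad \|\theta_t\|^2=\frac{\xi_t^*A_t\xi_t}{\tau}.
\end{equation}

\begin{lem}\label{lbridge}
The bridge equation has a unique solution on $[0,T)$. Almost surely $\int_0^T\|\theta_t\|\ud t<\infty$, the path $y$ extends continuously to $T$, and $Ly_T=v$. Moreover, for $t<T$,
\begin{equation}\label{mom}
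\e[\|\xi_t\|^4]\leq K\kappa^4,\qquad \e\Big[\sup_{t\leq s\leq T}\|y_s-y_t\|\Big]\leq K\kappa\sqrt\tau.
\end{equation}
\end{lem}

\begin{proof}
On compact subintervals of $[0,T)$ the coefficients are locally Lipschitz with linear growth, which gives existence and uniqueness. By (\ref{dz}),
\begin{equation*}
\frac{\xi_t}{\sqrt\tau}=\frac{z_t}{T-t}=\frac{z_0}{T}+\int_0^t\frac{L(b_s\ud s+\sigma_s\ud\tilde w_s)}{T-s}.
\end{equation*}
Since $\int_0^t(T-s)^{-2}\ud s\leq1/\tau$, the Cauchy--Schwarz and Burkholder--Davis--Gundy inequalities bound the $L^4$ norm of the last integral by $K/\sqrt\tau$. This proves the first estimate, from which $\e\int_t^T\|\theta_s\|\ud s\leq K\kappa\sqrt\tau$. As $b$ and $\sigma$ are bounded, $y$ therefore converges at $T$ and satisfies the second estimate. Finally $\e\|z_t\|\leq K\kappa\sqrt\tau$, so $z_T=0$.
\end{proof}

\subsubsection*{Weights}

For $t<T$ and $\zeta\in\re^n$, let $g_t(\zeta,\cdot)$ be the Gaussian density on $\re^m$ with mean $L\zeta$ and covariance $\tau A_t(\zeta)^{-1}$. Define
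\begin{equation}\label{defR}
Z_t=\exp\Big\{\int_0^t\theta_s^*\ud\tilde w_s-\frac12\int_0^t\|\theta_s\|^2\ud s\Big\},\qquad
R_t=Z_t\,g_t(y_t,v)=(2\pi\tau)^{-m/2}\,\eta_t\,Z_t\,e^{-\xi_t^*A_t\xi_t/2}.
\end{equation}

\begin{lem}\label{lgirs}
For $t<T$ and every bounded Borel function $f$,
\begin{equation*}
\e[f(y_{\cdot\wedge t})R_t]=\e[f(x_{\cdot\wedge t})\,g_t(x_t,v)].
\end{equation*}
\end{lem}

\begin{proof}
Let $\nu_j(\omega)$ be the first time at which the path $\omega$ has norm at least $j$. Before time $t\wedge\nu_j(y)$ the process $\theta$ is bounded. By Girsanov's theorem, $y$ solves (\ref{init}) up to that time under the probability with density $Z_{t\wedge\nu_j(y)}$. Uniqueness for (\ref{init}) gives, for Borel $F\geq0$,
\begin{equation*}
\e[F(y_{\cdot\wedge t})Z_t\mathbf 1_{\nu_j(y)>t}]=\e[F(x_{\cdot\wedge t})\mathbf 1_{\nu_j(x)>t}].
\end{equation*}
Let $j\to\infty$ by monotone convergence, and take $F(\omega)=f^\pm(\omega)g_t(\omega_t,v)$.
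\end{proof}

\begin{lem}\label{lito}
On $[0,T)$ we have $\ud\log R_t=G_t\ud t+H_t^*\ud\tilde w_t$, where
\begin{equation}\label{GH}
|G_t|\leq K\,\frac{1+\|\xi_t\|^3}{\sqrt\tau},\qquad \|H_t\|\leq K(1+\|\xi_t\|^2).
\end{equation}
As $t\to T$, the weight $R_t$ converges almost surely to
\begin{equation}\label{RT}
R_T=(2\pi T)^{-m/2}\,\eta_T(y_T)\exp\Big\{-\frac{\|\beta_0z_0\|^2}{2T}-J_T\Big\}\in(0,\infty),
\end{equation}
where
\begin{equation*}
J_t=\int_0^t\frac{2z_s^*A_sLb_s\,\ud s+z_s^*(\ud A_s)z_s+\sum_{i,j}\ud\langle A_{ij},z_iz_j\rangle_s}{2(T-s)}
\end{equation*}
and $\ud A_s$ is the differential of $A_s(y_s)$. Moreover $\e|\log R_T-\log R_t|\leq K\kappa^3\sqrt\tau$.
\end{lem}

\begin{proof}
By the definitions of $Z$ and $\theta$,
\begin{equation}\label{dZ}
\ud\log(\tau^{-m/2}Z_t)=\frac{\xi_t^*A_tL\sigma_t\ud\tilde w_t}{\sqrt\tau}+\frac{m-\xi_t^*A_t\xi_t}{2\tau}\ud t.
\end{equation}
It\^o's formula gives
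\begin{equation*}
\ud\,\frac{z_t^*A_tz_t}{2\tau}=\frac{z_t^*A_t\ud z_t}{\tau}+\frac{m+\xi_t^*A_t\xi_t}{2\tau}\ud t+\frac{z_t^*(\ud A_t)z_t+\sum_{i,j}\ud\langle A_{ij},z_iz_j\rangle_t}{2\tau},
\end{equation*}
and by (\ref{dz}) this equals (\ref{dZ}) plus $\ud J_t$. Hence
\begin{equation}\label{dlogR}
\ud\log R_t=\ud\log\eta_t(y_t)-\ud J_t.
\end{equation}
The processes $A_t(y_t)$ and $\log\eta_t(y_t)$ have bounded diffusion coefficients, and their drifts are bounded by $K(1+\|\theta_t\|)\leq K(1+\|\xi_t\|)/\sqrt\tau$. The middle term of $\ud J_t$ is $\frac12\xi_t^*(\ud A_t)\xi_t$. The other two are bounded in absolute value by $K\|z_t\|\ud t/\tau=K\|\xi_t\|\ud t/\sqrt\tau$. So every term in (\ref{dlogR}) obeys the bounds (\ref{GH}). By (\ref{mom}),
\begin{equation*}
\e\int_t^T|G_s|\ud s\leq K\kappa^3\sqrt\tau,\qquad \e\int_t^T\|H_s\|^2\ud s\leq K\kappa^4\tau,
\end{equation*}
and likewise term by term. Thus all the integrals converge at $T$ and the last assertion holds. Integrating (\ref{dlogR}) gives (\ref{RT}).
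\end{proof}

\section{The conditional law under partial observations}\label{sec3}

\subsubsection*{Bounded drift}

A statement about every $v$ requires a choice of version of the conditional law. We shall prove that $V$ has a positive continuous density, and that $v\mapsto\mathscr L(x|V=v)$ has a weakly continuous version. This version is then unique, and equals the limit of $\mathscr L(x\,|\,\|V-v\|<\delta)$ as $\delta\to0$. It is also the one defined in \cite{M} by Bayes' formula, since the finite-dimensional distributions of the latter are continuous in $v$.

\begin{thm}[Marchand]\label{main}
Let $b$, $\sigma$ and $a^{-1}$ be of class $C_b^{1,2}$. Given $v$, let $y$ solve (\ref{bridge}), write $z^k_t=L_ky_t-v_k$, and set
\begin{multline*}
\varphi=\prod_{k=1}^N\eta^k_{T_k}(y_{T_k})\exp\Big\{-\frac{\|\beta^k_{T_k-\varepsilon_k}z^k_{T_k-\varepsilon_k}\|^2}{2\varepsilon_k}\\
-\int_{T_k-\varepsilon_k}^{T_k}\frac{2(z^k_t)^*A^k_tL_kb_t\,\ud t+(z^k_t)^*(\ud A^k_t)z^k_t+\sum_{i,j}\ud\langle A^k_{ij},z^k_iz^k_j\rangle_t}{2(T_k-t)}\Big\},
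\end{multline*}
all coefficients being evaluated along $y$. Then $V$ has a positive continuous density $q$, and for every $v$ and every bounded Borel function $f$ on $C([0,T],\re^n)$,
\begin{equation}\label{formula}
\e[f(x)\,|\,V=v]=C\,\e[f(y)\varphi],
\end{equation}
with $C=q(v)^{-1}\prod_k(2\pi\varepsilon_k)^{-m_k/2}$. Moreover $0<\varphi<\infty$ almost surely, so that $\mathscr L(x|V=v)\sim\mathscr L(y)$.
\end{thm}

The factor $A^k_t$ in the term containing $b$ is missing from the printed statement in \cite{M}. This is a misprint: it is present in the weight $\varphi$ used in the proof there.

The next two propositions keep the one-window setting of Section~\ref{sec2}. The first is the main step.

\begin{prop}\label{pLp}
Let $p>1$ satisfy $p(1-\rho^{-2})<1$. Then $\e[R_t^p]\leq K$ for all $t\in[0,T]$, $u$ and $v$.
\end{prop}

\begin{proof}
Choose $c\in(0,\rho^{-1})$ so close to $\rho^{-1}$ that $p(1-c/\rho)<1$. For $t<T$ put
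\begin{equation*}
B_t=A_t-cI,\qquad S_t=\tau^{-m/2}Z_t\,e^{-c\|\xi_t\|^2/2},\qquad U_t=R_t^p+\sqrt\tau\,S_t^p.
\end{equation*}
By (\ref{defR}) and (\ref{alg}),
\begin{equation}\label{ratio}
\frac{R_t}{S_t}=(2\pi)^{-m/2}\,\eta_t\,e^{-\xi_t^*B_t\xi_t/2},\qquad (\rho^{-1}-c)I\leq B_t\leq\rho I,\qquad \rho^{-m/2}\leq\eta_t\leq\rho^{m/2}.
\end{equation}
In particular $(1+\|\xi_t\|^4)R_t^p\leq KS_t^p$, and (\ref{GH}) yields
\begin{equation}\label{driftR}
\dr(R_t^p)=\Big(pG_t+\frac{p^2}{2}\|H_t\|^2\Big)R_t^p\leq K\,\frac{1+\|\xi_t\|^4}{\sqrt\tau}\,R_t^p\leq K\frac{S_t^p}{\sqrt\tau}.
\end{equation}

We turn to $S$. By (\ref{dz}),
\begin{equation*}
\ud\,\frac{\|\xi_t\|^2}{2}=\frac{\xi_t^*L(b_t\ud t+\sigma_t\ud\tilde w_t)}{\sqrt\tau}+\frac{\tr(A_t^{-1})-\|\xi_t\|^2}{2\tau}\ud t.
\end{equation*}
Subtracting $c$ times this identity from (\ref{dZ}), we get
\begin{equation*}
\ud\log S_t=\frac{\xi_t^*B_tL\sigma_t\ud\tilde w_t}{\sqrt\tau}+\frac{m-c\,\tr(A_t^{-1})-2c\sqrt\tau\,\xi_t^*Lb_t-\xi_t^*B_t\xi_t}{2\tau}\ud t.
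\end{equation*}
Since $La_tL^*=A_t^{-1}$ and $\sqrt\tau$ decreases, it follows that
\begin{equation}\label{driftS}
\dr(\sqrt\tau\,S_t^p)\leq\frac p2\Big(K(1+\|\xi_t\|)-\xi_t^*\big(B_t-pB_tA_t^{-1}B_t\big)\xi_t\Big)\frac{S_t^p}{\sqrt\tau}.
\end{equation}
The matrix $B_t-pB_tA_t^{-1}B_t$ is uniformly positive definite. Indeed, on an eigenvector of $A_t$ with eigenvalue $\lambda\in[\rho^{-1},\rho]$, it acts as multiplication by
\begin{equation*}
(\lambda-c)\big(1-p(1-c/\lambda)\big)\geq(\rho^{-1}-c)\big(1-p(1-c/\rho)\big)>0.
\end{equation*}
Adding (\ref{driftR}) and (\ref{driftS}), we therefore find constants $K_0,\gamma>0$ such that
\begin{equation*}
\dr U_t\leq\big(K_0-\gamma\|\xi_t\|^2\big)\frac{S_t^p}{\sqrt\tau}.
\end{equation*}
If $\gamma\|\xi_t\|^2\geq K_0$, the right side is nonpositive. Otherwise $\|\xi_t\|^2<K_0/\gamma$, and (\ref{ratio}) gives $S_t^p\leq KR_t^p\leq KU_t$. In both cases $\dr U_t\leq K_1U_t/\sqrt\tau$ for some constant $K_1\geq 0$.

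The positive process $e^{2K_1\sqrt\tau}U_t$ thus has nonpositive drift, so it is a supermartingale on $[0,T)$. Hence $\e[R_t^p]\leq e^{2K_1\sqrt T}U_0$, and $U_0\leq K$ because $Z_0=1$. Fatou's lemma covers $t=T$.
\end{proof}

Let $\mu_{u,v}$ be the measure on paths defined by $\mu_{u,v}(f)=\e[f(y)R_T]$, where the bridge starts at $u$ and has target $v$.

\begin{prop}\label{pdis}
The measures $\mu_{u,v}$ have uniformly bounded masses and are weakly continuous in $(u,v)$. For every $u$, the law of $(x,Lx_T)$ is $\mu_{u,v}(\ud\omega)\,\ud v$.
\end{prop}

\begin{proof}
Fix $p$ as in Proposition~\ref{pLp}, which already bounds the masses. Let $f$ be $1$-Lipschitz with $|f|\leq1$, and set
\begin{equation*}
D_t=1\wedge\Big(\sup_{t\leq s\leq T}\|y_s-y_t\|+|\log R_T-\log R_t|\Big).
\end{equation*}
Lemmas~\ref{lbridge} and \ref{lito} give $\e[D_t]\leq K\kappa^3\sqrt\tau$. Since $|r-r'|\leq(r+r')(1\wedge|\log r-\log r'|)$ for $r,r'>0$,
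\begin{equation*}
|f(y)R_T-f(y_{\cdot\wedge t})R_t|\leq3(R_T+R_t)D_t.
\end{equation*}
We take expectations and use Lemma~\ref{lgirs} on the left. On the right we use H\"older's inequality, Proposition~\ref{pLp} and $D_t\leq1$. This gives
\begin{equation}\label{unif}
\big|\mu_{u,v}(f)-\e[f(x_{\cdot\wedge t})g_t(x_t,v)]\big|\leq K(\kappa^3\sqrt\tau)^{1-1/p},
\end{equation}
which tends to $0$ as $t\to T$, locally uniformly in $(u,v)$.

For fixed $t<T$ the expectation in (\ref{unif}) is continuous in $(u,v)$. Indeed $g_t$ is bounded and continuous, and the path $x$ depends continuously in probability on $u$ because (\ref{init}) has Lipschitz coefficients. So $\mu_{u,v}(f)$ is continuous as well. Bounded Lipschitz functions suffice to test weak convergence, hence the first assertion.

Now multiply by a continuous function $\phi(v)$ with compact support and integrate. By (\ref{unif}) and Fubini's theorem,
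\begin{equation*}
\int\phi(v)\mu_{u,v}(f)\,\ud v=\lim_{t\to T}\e\Big[f(x_{\cdot\wedge t})\int\phi(v)g_t(x_t,v)\,\ud v\Big]=\e[f(x)\phi(Lx_T)].
\end{equation*}
The last step is bounded convergence: $g_t(x_t,\cdot)$ is a Gaussian density whose mean tends to $Lx_T$ and whose covariance tends to $0$. The products $f\phi$ determine the joint law.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The points $T_k-\varepsilon_k$ and $T_k$ cut $[0,T]$ into consecutive intervals $\Delta_1,\dots,\Delta_r$. Each of them is either a window or an interval on which (\ref{bridge}) has the same coefficients as (\ref{init}). Write a path as the list $(\omega_1,\dots,\omega_r)$ of its restrictions. This identifies $C([0,T],\re^n)$ with a closed subset of $\prod_jC(\Delta_j,\re^n)$. Let $\bar\omega_j$ be the final value of $\omega_j$, and $\bar\omega_0=u$.

If $\Delta_j$ is the $k$-th window, the preceding results apply to it after a shift of time. Let $R^k$ be the corresponding weight (\ref{RT}), and let $Q^j_{\zeta,v}$ be the corresponding measure $\mu_{\zeta,v_k}$. If $\Delta_j$ is not a window, let $Q^j_{\zeta,v}$ be the law on $\Delta_j$ of the diffusion (\ref{init}) started from $\zeta$. Define
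\begin{equation*}
\mu_v(\ud\omega)=Q^1_{\bar\omega_0,v}(\ud\omega_1)\,Q^2_{\bar\omega_1,v}(\ud\omega_2)\cdots Q^r_{\bar\omega_{r-1},v}(\ud\omega_r).
\end{equation*}
By Proposition~\ref{pdis} and repeated use of Lemma~\ref{lker} in the appendix, $v\mapsto\mu_v$ is weakly continuous.

The Markov property of $x$ expresses the law of $(x,V)$ as a product of kernels, one for each $\Delta_j$. By Proposition~\ref{pdis}, the kernel of the $k$-th window is $Q^j_{\bar\omega_{j-1},v}(\ud\omega_j)\,\ud v_k$. So Tonelli's theorem gives
\begin{equation}\label{dis}
\mathscr L(x,V)=\mu_v(\ud\omega)\,\ud v.
\end{equation}

The process $y$ is built interval by interval, using Lemma~\ref{lbridge} on the windows. Its restriction to $\Delta_j$, and the weight $R^k$ if $\Delta_j$ is the $k$-th window, depend only on its initial value on $\Delta_j$ and on the increments of $\tilde w$ there. These increments are independent of the past. Conditioning successively and using (\ref{RT}), we obtain
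\begin{equation}\label{muv}
\mu_v(f)=\e\Big[f(y)\prod_kR^k\Big]=\prod_k(2\pi\varepsilon_k)^{-m_k/2}\;\e[f(y)\varphi],
\end{equation}
and $0<\varphi<\infty$ almost surely.

Hence $q(v)=\mu_v(1)$ is positive and continuous. By (\ref{dis}) it is the density of $V$, and $\mu_v/q(v)$ is the weakly continuous version of $\mathscr L(x|V=v)$. Dividing (\ref{muv}) by $q(v)$ gives (\ref{formula}).
\end{proof}

\paragraph{Remark}
Ellipticity entered only through the matrices $A^k$. The theorem therefore remains true for a singular $a$, as long as $b,\sigma\in C^{1,2}_b$ and each $L_kaL_k^*$ is uniformly positive definite on its window. This possibility was raised in \cite[Section 1.3.1]{BMS}.

\subsubsection*{Unbounded drift}

The extension in \cite[Theorem 3]{M} follows by one more change of measure, as it does there. Keep the assumptions on $\sigma$ and $a^{-1}$. Let $b$ be measurable, locally bounded, and locally Lipschitz in space uniformly in time, and assume that (\ref{init}) has a solution on $[0,T]$. Write $b=\hat b+\check b$ with $\hat b\in C_b^{1,2}$.

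\begin{thm}\label{unb}
Let $y$ and $\varphi$ be defined with $\hat b$ in place of $b$. For almost every $v$, formula (\ref{formula}) holds for some $C\in(0,\infty)$ once $\varphi$ is multiplied by
\begin{equation*}
\Gamma(y)=\exp\Big\{\int_0^T\check b_t^*a_t^{-1}(\ud y_t-\hat b_t\ud t)-\frac12\int_0^T\|\sigma_t^{-1}\check b_t\|^2\ud t\Big\}.
\end{equation*}
\end{thm}

The term $\hat b_t\ud t$ in $\Gamma$ is omitted in \cite{M}, but Girsanov's formula requires it.

\begin{proof}
Let $\hat x$ solve (\ref{init}) with drift $\hat b$, and let $\mu_v$ be the measures associated with $\hat x$. Following \cite[proof of Theorem 2]{DH}, we first realise $\Gamma$ as a single Borel function of the path.

On each dyadic interval of length $2^{-j}T$, replace $h_t=(a_t^{-1}\check b_t)(\omega_t)$ by its mean over the preceding interval (by $0$ on the first one). For each path $\omega$, these step functions are uniformly bounded and converge to $h$ in $L^2(\ud t)$. Their integrals against $\ud\omega$ are Borel functions of $\omega$, which converge in probability to the It\^o integral along $\hat x$ and along each bridge $y$. Define $\Gamma$ through a subsequence that converges almost surely along $\hat x$. By (\ref{dis}) and $\mu_v\sim\mathscr L(y)$, this subsequence also converges almost surely along $y$ for almost every $v$, necessarily to the It\^o integral.

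The localisation used in Lemma~\ref{lgirs} gives $\e[F(x)]=\e[F(\hat x)\Gamma(\hat x)]$ for Borel $F\geq0$. By (\ref{dis}) applied to $\hat x$, the law of $(x,V)$ is then $\Gamma(\omega)\mu_v(\ud\omega)\,\ud v$. The mass $\mu_v(\Gamma)$ is positive and finite for almost every $v$. Dividing by it and using (\ref{muv}) proves the claim.
\end{proof}

\section*{Appendix}

\begin{lem}\label{lker}
Let $\Lambda$, $E$, $E'$ be Polish spaces. Let $(M_\alpha)_{\alpha\in\Lambda}$ and $(Q_{\alpha,e})_{(\alpha,e)\in\Lambda\times E}$ be weakly continuous families of measures, on $E$ and $E'$ respectively, with uniformly bounded masses. Then the family $M_\alpha(\ud e)Q_{\alpha,e}(\ud e')$ of measures on $E\times E'$ has the same two properties.
\end{lem}

\begin{proof}
The bound on the masses is clear. If $\alpha_i\to\alpha$, then $\delta_{\alpha_i}\otimes M_{\alpha_i}\to\delta_\alpha\otimes M_\alpha$ weakly, as one sees on bounded Lipschitz functions. So $\alpha\mapsto\int h(\alpha,e)M_\alpha(\ud e)$ is continuous whenever $h$ is bounded and continuous. Let $f$ be bounded and continuous on $E\times E'$. The same observation, applied to $Q$ with parameter $(\alpha,e)$, shows that $h(\alpha,e)=\int f(e,e')Q_{\alpha,e}(\ud e')$ is bounded and continuous. It remains to integrate this $h$ against $M_\alpha$.
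\end{proof}

\end{document}
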